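# Sharp limits on the gain from attention noise in geocentric/egocentric navigation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the navigation model of Peleg and Mahadevan, an agent with turning noise $\theta_*$ pays a fixed price to reorient. It can read its heading on the move only by accepting $A$ times more turning noise. The best known long-run cost is $\theta_*/3$ to leading order, and assumes free and perfect sensing. We show that an agent that chooses when to pay attention can do better by exploiting the amplified noise. For fixed $A$ and independent uniform reading errors of half-width $\epsilon_d\le3$, the optimal cost is asymptotic to $\kappa(A)\theta_*$ as $\theta_*\to0$, where $\kappa$ is explicit and decreases from $1/3$ to $0$. Minimized over $A$, the cost is $\theta_*^{8/7}+\theta_*^{16/15}\epsilon_d^{2/15}$ up to constant factors. For Gaussian errors of standard deviation $\epsilon_d\le3$, the second term becomes $\theta_*\epsilon_d^{1/4}$. The lower bounds hold for all strategies in the model, including those with unlimited memory.

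---

An animal holding a course must divide its effort between moving and checking its direction. A dung beetle, for example, interrupts its rolling to climb on its ball and take a bearing [1]. Peleg and Mahadevan [2] modeled this as a correlated random walk with turning noise $\theta_*$ and costly resets of the heading. Their best periodic strategy resets about every $2\sqrt3/\theta_*$ steps, which costs about $\theta_*/\sqrt3$ per step. They also introduced a price for attention: watching the cues while walking multiplies the turning noise by a factor $A$. They studied this richer model numerically, optimizing an activation angle and the fraction of attentive steps.

Mori and Mahadevan [3] solved the continuum problem for an agent that always knows its heading. A threshold rule is then optimal. At small angular diffusivity $z=\theta_*^2/6$ it costs $\sqrt{2z/3}=\theta_*/3$, a gain that reflects the classical advantage of event-triggered over periodic control [4]. Their variants with imperfect sensing keep the linear scaling, with larger prefactors. Attention adds noise and supplies only imperfect readings, so one might expect $\theta_*/3$ to be a lower bound for the model of [2].

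In this Letter we show that it can be beaten by a power of $\theta_*$, and we find the best power. The agent should pay attention when it is moderately off course, because the added noise quickly either returns it to the bearing or makes a reset worthwhile.

Raising the noise in a bad state is an old idea. It underlies run-and-tumble motion [5], has been simulated for active colloids [6], and appears in the control of diffusion coefficients [7,8]. Information limits on navigation and feedback have also been studied, through the Cramér–Rao inequality for renewal strategies [9] and through information rates [10,11]. What is particular to [2] is that the same action supplies both the useful noise and the information. This coupling sets the exponents found here.

We first specify the model. Angles are taken modulo $2\pi$ and represented in $(-\pi,\pi]$. Let
$$0<\theta_*\le1,\qquad 1\le A\le\pi/\theta_*,\qquad s=A\theta_*,\qquad \sigma^2=\theta_*^2/3 .$$
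The heading starts at $\theta_0=0$. At step $i$ the agent takes one of three actions and then advances a unit distance along $\theta_i$:

- It *reorients*, so that $\theta_i=0$.
- It is *inattentive*, so that $\theta_i=\theta_{i-1}+\theta_*U_i$, and it learns nothing.
- It is *attentive*, so that $\theta_i=\theta_{i-1}+sU_i$, and it reads $\theta_i+\epsilon_i$.

The $U_i$ are uniform on $[-1,1]$, the $\epsilon_i$ share a common law, and all these variables are independent. The *uniform sensor* of [2] has $\epsilon_i$ uniform on $[-\epsilon_d,\epsilon_d]$. The *Gaussian sensor* has centered Gaussian errors of standard deviation $\epsilon_d$. For both we assume $0\le\epsilon_d\le3$.

A strategy chooses each action from past readings and private randomness. Thus the agent selects *which* steps are attentive, whereas [2] optimizes only their fraction. As in [2], it cannot steer between reorientations. With $\mathbf R$ the displacement and $N_r$ the number of reorientations after $N$ steps, the optimal long-run value of the cost of [2] is
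$$
f=\inf_{\text{strategies}}\ \liminf_{N\to\infty}\ \mathbb E\left[\frac{N-|\mathbf R|}{N}+\frac{N_r}{N}\right].\tag{1}
$$
Below, $c$ and $C$ are positive absolute constants that may change from line to line, and $\asymp$ means equality up to such constants.

The simplest case is that of an agent that knows its heading. Suppose it is inattentive for $|\theta|\le b$, attentive for $b<|\theta|<a$, and reorients at $|\theta|=a$. Heuristically, a run spends about $ab/\sigma^2$ steps in the inner zone, at a cost of about $b^2$ each. It loses about $a^4/s^2$ in the outer zone and pays $1$ for the reset. Balancing these terms suggests $a^2\asymp s$ and $f\asymp b^2\asymp\theta_*A^{-1/3}$.

To obtain the exact coefficient, let $r\ge\sqrt3$ solve $(r-1)^2(r+2)=2A^2$, and put
$$
\kappa(A)=\sqrt{\frac{r+2}{3r(2r+3)}},\qquad b^2=2\kappa(A)\theta_*,\qquad a=rb.\tag{2}
$$
Define an even function $h$ by $h(0)=h'(0)=0$ and
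$$
h''(x)=\begin{cases}(b^2-x^2)/\sigma^2,&|x|\le b,\\ (b^2-x^2)/(A^2\sigma^2),&b<|x|<a,\\ 0,&|x|\ge a.\end{cases}\tag{3}
$$
Integration gives
$$
h'(a)=\frac{b^3}{3\sigma^2}\left[2-\frac{(r-1)^2(r+2)}{A^2}\right]=0,\qquad h(a)=\frac{b^4}{4\sigma^2}\,\frac{r(2r+3)}{r+2}=1 .
$$
So $h$ rises from $0$ to the price of a reorientation, and will serve as a cost-to-go. Since $r\asymp A^{2/3}$,
$$
b^2\asymp\theta_*A^{-1/3},\qquad a^2\asymp s,\qquad ab^3\asymp\sigma^2,\qquad |h'|\le C/a.\tag{4}
$$

The actual agent must locate the inner zone from noisy readings, each of which disturbs its heading. It can do so until $A$ reaches the scale
$$
A_c=\begin{cases}\min\{\theta_*^{-3/7},\ \theta_*^{-1/5}\epsilon_d^{-2/5}\}&\text{(uniform sensor)},\\[2pt] \min\{\theta_*^{-3/7},\ \epsilon_d^{-3/4}\}&\text{(Gaussian sensor)},\end{cases}\tag{5}
$$
where the second entry is infinite if $\epsilon_d=0$.

**Theorem 1.** *For the uniform or Gaussian sensor with $\epsilon_d\le3$,*
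$$
f=(1+o(1))\,\kappa(A)\,\theta_*\qquad\text{as }A/A_c\to0,\tag{6}
$$
*uniformly in the parameters. In particular, (6) holds for the uniform sensor as $\theta_*\to0$ at fixed $A$ and $\epsilon_d$.*

The proof, with an explicit strategy, is in Appendix B. The function $\kappa$ is strictly decreasing, with $\kappa(1)=1/3$, $\kappa(10)\approx0.172$ and $\kappa(A)\sim6^{-1/2}2^{-1/6}A^{-1/3}$. At small noise, every $A>1$ therefore beats the perfectly informed agent of [3], even with a poor uniform sensor.

We next ask how far this gain can go, for an arbitrary law of the reading error. Let $k_x$ be the law of a reading taken at heading $x$. We measure the quality of the sensor by the squared Hellinger distance
$$
q(y)=\sup_{|x-x'|\le y}\int\left(\sqrt{dk_x}-\sqrt{dk_{x'}}\right)^2\ \le\ 2 .
$$

**Theorem 2.** *For every law of the reading error, every $0<\theta_*\le1$ and every $1\le A\le\pi/\theta_*$,*
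$$
f^3\ge c\,\theta_*^3/A.\tag{7}
$$
*Moreover, either $f\ge c\,\theta_*$ or*
$$
f^4\,q(\sqrt f)\ge c\,A\,\theta_*^5.\tag{8}
$$

The proof is in Appendix C. Multiplying (7) by (8) eliminates $A$: a cost below $c\theta_*$ must satisfy $f^7q(\sqrt f)\ge c\theta_*^8$. For both of our sensors this is sharp.

**Corollary.** *For $0<\theta_*\le1$ and $0\le\epsilon_d\le3$,*
$$
\inf_{1\le A\le\pi/\theta_*} f\ \asymp\ \theta_*A_c^{-1/3}\ \asymp\ \begin{cases}\theta_*^{8/7}+\theta_*^{16/15}\epsilon_d^{2/15}&\text{(uniform sensor)},\\[2pt] \theta_*^{8/7}+\theta_*\epsilon_d^{1/4}&\text{(Gaussian sensor)}.\end{cases}\tag{9}
$$
*As $A_c\to\infty$, this order is attained only when $A$ is of order $A_c$.*

*Proof.* Put $f_c=\theta_*A_c^{-1/3}$, and let $\alpha=1$ for the uniform sensor and $\alpha=2$ for the Gaussian one. For $A\le A_c$, (7) gives $f\ge cf_c(A_c/A)^{1/3}$.

Now let $A\ge A_c$. On the real line, the squared Hellinger distances at separation $y$ are $\min(2,y/\epsilon_d)$ and $2(1-e^{-y^2/8\epsilon_d^2})$. Reduction modulo $2\pi$ cannot increase them. Choose $\gamma\in\{0,\alpha\}$ according to which entry attains the minimum in (5), reading zeroth powers as $1$. Then
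$$q(y)\le2(y/\epsilon_d)^\gamma,\qquad f_c^{4+\gamma/2}=A_c\theta_*^5\epsilon_d^\gamma .$$
Theorem 2 therefore gives $f\ge c\min\{\theta_*,\,f_c(A/A_c)^{1/5}\}$. Since $A_c\ge3^{-3/4}$, these bounds prove the lower bound in (9) and the last assertion.

For the upper bound, apply Theorem 1 with $A=c_1A_c$, where $c_1$ is a small absolute constant. If $c_1A_c<1$, remain inattentive and reorient every $\lceil1/\theta_*\rceil$ steps instead. This costs at most $C\theta_*\le Cf_c$. ∎

We have thus determined, up to constant factors, the lowest cost available in this model. With exact readings, the best amplification changes the exponent of $\theta_*$ from $1$ to $8/7$. At a fixed positive reading error, the exponent depends on the shape of the error distribution: it is $16/15$ for uniform errors, whose sharp edges are informative, and $1$ for Gaussian errors. These gains grow slowly, and we have not determined the constants in (9). Whether animals use the mechanism is an experimental question. Its signature would be a turning variance that rises at intermediate deviations, before a reorientation is triggered.

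## Appendix A: Time averages

Fix a reference direction $\phi$, and put $x_i=\theta_i-\phi$ and $\ell(x)=1-\cos x$. Note that $2x^2/\pi^2\le\ell(x)\le x^2/2$. Write $\langle Q\rangle=N^{-1}\sum_{i\le N}\mathbb EQ_i$, and let $\mathbf 1_{\rm re}$ and $\mathbf 1_{\rm att}$ indicate reorientations and attentive steps. Define
$$F=\langle\ell(x_i)+\mathbf 1_{\rm re}\rangle .$$
Since $N-|\mathbf R|=\min_\phi\sum_i\ell(\theta_i-\phi)$, an upper bound on $F$ at $\phi=0$ bounds the expectation in (1). The next lemma gives the converse.

**Lemma 1.** *Let $F_L$ be the infimum of $F$ at horizon $L$ over all strategies, reference directions and known initial headings. Then $F_L\le f$ for every $L$.*

*Proof.* Fix a strategy and cut $N$ steps into blocks of length $L$. For fixed $\phi$, the cost of a block has conditional mean at least $LF_L$ given the entire past. The deviations from these conditional means are bounded martingale differences, so their sum has mean absolute value $O(\sqrt N)$. The same holds for the maximum over a finite grid of directions with spacing $\zeta$. As $\ell$ is 1-Lipschitz, the expectation in (1) is at least $F_L-\zeta-O(N^{-1/2})$. Let $N\to\infty$ and then $\zeta\to0$. ∎

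From now on we omit boundary terms that, at fixed parameters, are $O(1/N)$ uniformly over strategies, directions and initial headings. By Lemma 1, in proving lower bounds we may assume $F\le f$.

Let $t_i$ equal $\theta_*$, $s$ or $0$ on inattentive, attentive and reorientation steps, respectively. Let $W_i$ be independent auxiliary variables with density $\frac32(1-|w|)^2$ on $[-1,1]$, and put $z_i=x_{i-1}+t_iW_i$. For any function $g$ on the circle with Lipschitz derivative, Taylor's formula with integral remainder gives
$$
\mathbb E\,g(x+tU)-g(x)=\frac{t^2}{6}\,\mathbb E\,g''(x+tW).\tag{A1}
$$
The next lemma is a discrete version of the usual local-time estimate from Tanaka's formula.

**Lemma 2.** *For every strategy and every $w>0$,*
$$
\langle t_i^2\,\mathbf 1\{|z_i|\le w\}\rangle\le C\min(w,\sqrt s)\,\sqrt s\,F,\tag{A2}
$$
$$
\langle\mathbf 1_{\rm att}\mathbf 1\{|x_i|\le w\}\rangle\le Cws^{-3/2}F.\tag{A3}
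$$

*Proof.* The density of $W$ is at most three times that of $U$. Markov's inequality therefore gives
$$
\langle(1-\mathbf 1_{\rm re})\mathbf 1\{|z_i|>w\}\rangle\le CF/w^2.\tag{A4}
$$
With $p=\sqrt s/2$, it follows that $\langle t_i^2\mathbf 1\{|z_i|>p\}\rangle\le CsF$.

For $w\le p$, define $g$ by $g(0)=g'(0)=0$ and
$$g''(z)=\mathbf 1\{|z|\le w\}-(w/p)\mathbf 1\{p<|z|\le2p\}.$$
This function is constant beyond $2p<\pi$, and $0\le g\le2wp$. The increments of $g(x_i)$ telescope, and a reorientation lowers $g$ by at most $2wp$. By (A1),
$$\langle t_i^2\mathbf 1\{|z_i|\le w\}\rangle\le(w/p)\,CsF+12wpF\le Cw\sqrt s\,F.$$
Adding the case $w=p$ to the bound for $|z_i|>p$ gives $\langle t_i^2\rangle\le CsF$. This proves (A2).

If $w\ge s$, an attentive step with $|x_i|\le w$ has $|z_i|\le3w$, so (A3) follows from (A2). If $w<s$, an attentive step lands in $[-w,w]$ with conditional probability at most
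$$(w/s)\mathbf 1\{|x_{i-1}|\le2s\}\le(w/s)\mathbf 1\{|z_i|\le3s\},$$
and (A2) again applies. ∎

## Appendix B: Proof of Theorem 1

Let $\alpha=1$ for the uniform sensor and $\alpha=2$ for the Gaussian one. Set
$$m=\max\{1,\lceil(\epsilon_d/s)^{2\alpha/(\alpha+2)}\rceil\},\qquad\lambda=s\sqrt m.$$
Then $\epsilon_dm^{-1/\alpha}\le\lambda\le s+(s^2\epsilon_d^\alpha)^{1/(\alpha+2)}$. By (4) and (5),
$$
\frac sb\le C\left(\frac A{A_c}\right)^{7/6},\qquad\frac{s^2\epsilon_d^\alpha}{b^{\alpha+2}}\le C\left(\frac A{A_c}\right)^{(14+\alpha)/6},\qquad s\le\frac{A}{A_c}.
$$
Hence $\lambda/b$, $s/b$ and $a$ all tend to zero uniformly as $A/A_c\to0$. In particular, $h$ is a function on the circle with Lipschitz derivative.

*Lower bound.* Put $\psi(x)=\min(x^2,a^2)$. By (3), $(t^2/3)h''\ge b^2-\psi$ for both $t=\theta_*$ and $t=s$. Also $\mathbb E\psi(x+tW)\le\psi(x)+s^2$. By (A1), a step without reorientation raises $h$ by at least $\frac12[b^2-s^2-\psi(x_{i-1})]$ in conditional mean. A reorientation lowers $h$ by at most $1$. Telescoping gives
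$$
\tfrac12(b^2-s^2)\le\tfrac12\langle\psi(x_i)\rangle+(1+b^2/2)\langle\mathbf 1_{\rm re}\rangle\le(1+a^2)F.
$$
Thus $f\ge(1-o(1))\,b^2/2=(1-o(1))\,\kappa(A)\theta_*$.

*Estimating the heading.* We claim that $m$ attentive steps, begun at any heading $x$, yield an estimate $Z$ with
$$\mathbb E|Z-x|^4\le C\lambda^4.\tag{B1}$$
The readings are $y_j=x+S_j+\epsilon_j$, where $S_j$ is the real-valued sum of the first $j$ turns. By Doob's inequality, $S=\max_j|S_j|$ satisfies $\mathbb ES^4\le C\lambda^4$.

Since $\epsilon_d\le3$, we have $\beta=\mathbb E\cos\epsilon_j\ge c$. Put $M=|m^{-1}\sum_je^{\mathrm i\epsilon_j}-\beta|$. The standard moment bound for independent centered sums gives $\mathbb EM^8\le C\epsilon_d^8/m^4$. The circular mean $Z_0=\arg\sum_je^{\mathrm iy_j}$ satisfies $|Z_0-x|\le\pi(S+M)/\beta$. For the Gaussian sensor, $Z=Z_0$ therefore satisfies (B1).

For the uniform sensor, represent each $y_j$ by a real number within $\pi$ of $Z_0$, and take $Z=\max_jy_j-\epsilon_d$. On the event $S+|Z_0-x|<\pi-3$, all readings are unwrapped consistently, so
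$$|Z-x|\le S+(\epsilon_d-\max_j\epsilon_j).$$
The right side has fourth moment at most $C(\lambda^4+\epsilon_d^4/m^4)\le C\lambda^4$. The complementary event has probability at most $C(\mathbb ES^4+\mathbb EM^8)\le C\lambda^4$, and the error never exceeds $\pi$. This proves (B1).

*The strategy.* Put $\eta=\sqrt{\lambda/b}$ and $d=\eta b$, so that $\eta\to0$ and $\lambda=\eta d$. The agent works in rounds. Each round starts with $m$ attentive steps, which produce $Z$, and continues as follows:

- If $|Z|\le b$, take $\lceil d^2/\sigma^2\rceil$ inattentive steps.
- If $b<|Z|<a-\sqrt{ad}$, take $\lceil d^2/(A\sigma)^2\rceil$ attentive steps.
- Otherwise, reorient.

*Its cost.* Take $\phi=0$ and add the telescoping increment of $h$ to the cost of each step. Since $|\ell''|\le1$, a step without reorientation has $\mathbb E\ell(x_i)\le\frac12\mathbb Ez_i^2+s^2$. A reorientation contributes $1-h(x_{i-1})$. By (3), (4) and (A1),
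$$F\le b^2/2+s^2+\langle\Delta_i\rangle,\tag{B2}$$
where
$$
\Delta_i=\begin{cases}(z_i^2-b^2)_+&\text{(inattentive)},\\ A^2(b^2-z_i^2)_++z_i^2\,\mathbf 1\{|z_i|\ge a\}&\text{(attentive)},\\ C(a-|x_{i-1}|)_+/a&\text{(reorientation)}.\end{cases}
$$

Condition on the past at the start of a round, and let $x$ be the heading then. Let $D$ be the largest of $d$, $|Z-x|$, and the values of $|x_{i-1}-x|+s$ over the steps $i$ of the round. Then $|z_i-x|\le D$ throughout the round. By (B1) and Doob's inequality, $\mathbb ED^4\le Cd^4$. We split the round's total of $\Delta_i$ into three parts.

(i) Consider the terms $(z_i^2-b^2)_+$ and $A^2(b^2-z_i^2)_+$. They contribute only if $|x|\le b+D$. The first $m$ steps contribute at most $mA^2b^2=d^4/(3\sigma^2)$. Later inattentive steps have $|z_i|\le b+2D$, and later attentive steps have $|z_i|\ge b-2D$. The total is therefore at most
$$C(d/\sigma)^2\,D(b+D)\,\mathbf 1\{|x|\le b+D\}.$$
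Bound the indicator by $2(b+D)^2/(b^2+x^2)$ and use $\sigma^2\asymp ab^3$. The mean is at most $C\eta\,d^2b/[a(b^2+x^2)]$.

(ii) Consider the terms $z_i^2\mathbf 1\{|z_i|\ge a\}$. After the first $m$ steps there are at most $Cd^2/a^4$ attentive steps. These have $|z_i|\le a+2D$, and they contribute only if $2D\ge\sqrt{ad}$. Their mean total is at most
$$C\frac{d^2}{a^4}\,\mathbb E\left[(a+2D)^2\frac{4D^2}{ad}\right]\le C\eta\frac{d^2}{a^2}.$$
The first $m$ steps contribute at most $2m(x^2+D^2)$. We charge $2mx^2$ to the preceding round; in the first round this term vanishes. Each round ends within $a+2D$ of zero, so the mean charge per round is at most $Cma^2\le C\eta^2d^2/a^2$.

(iii) At a reorientation, $(a-|x_{i-1}|)_+\le\sqrt{ad}+2D$. Use $D\le\sqrt{ad}+D^4/(ad)^{3/2}$ and $d/a\le\eta$. The mean contribution is at most $C\sqrt\eta\,(P+d^2/a^2)$, where $P$ is the conditional probability that the round ends in a reorientation.

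Altogether, the mean charge of the round is at most
$$C\sqrt\eta\,[P+d^2\omega(x)],\qquad\omega(x)=\frac{b}{a(b^2+x^2)}+\frac1{a^2}.$$

It remains to compare this with $F$. For small $\eta$, the event $D\le b$ has probability at least $1/2$, and on it $\omega(z_i)\ge\omega(x)/3$. A round either ends in a reorientation or has $\sum t_i^2\ge3d^2$. Since also $d^2\omega\le2$,
$$d^2\omega(x)\le4\Big(P+\mathbb E\sum_{i\in\text{round}}t_i^2\,\omega(z_i)\Big).$$
Sum over the rounds that begin by step $N$. Rounds have bounded length, so the last one gives only a boundary term, and
$$\langle\Delta_i\rangle\le C\sqrt\eta\,\langle\mathbf 1_{\rm re}+t_i^2\omega(z_i)\rangle.$$
Now $b/(b^2+z^2)\le b^{-1}\sum_{k\ge0}4^{1-k}\mathbf 1\{|z|\le2^kb\}$. Hence (A2) and (4) give
$$\langle t_i^2\omega(z_i)\rangle\le C(\sqrt s/a+s/a^2)F\le CF.$$
Then (B2) becomes $(1-C\sqrt\eta)F\le b^2/2+s^2$, which matches the lower bound. ∎

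## Appendix C: Proof of Theorem 2

As explained in Appendix A, we may assume $F\le f$. Every step without reorientation has $t_i\ge\theta_*$, so (A2) and (A4) give, for every $w>0$,
$$\theta_*^2\,(1-f-Cf/w^2)\le Cw\sqrt s\,f.$$
Thus $f>0$. If $f\le1/4$, taking $w$ to be a large multiple of $\sqrt f$ yields
$$f^{3/2}\sqrt s\ge c\,\theta_*^2,\tag{C1}$$
which is (7). If $f>1/4$, then (7) is trivial.

For (8) we balance the information destroyed by turning against that supplied by readings, in the spirit of [11,12]. Readings taken far from the bearing must be left out of this balance. We therefore use a smoothed and localized analogue of Fisher information, whose decrease under convolution is classical [13].

*The functional.* Assume $f\le c_0\theta_*$, with $c_0$ a small absolute constant. Put $B=K\sqrt f$, where the absolute integer $K$ is large enough that $\langle\mathbf 1\{|x_{i-1}|>B/4\}\rangle\le1/40$. For small $c_0$ we have $B\le1$ and $f\le1/4$.

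Let $\mathcal G_i$ be the agent's information after step $i$, including its private randomness. Let $\mu_i$ be the conditional law of $x_i$ given $\mathcal G_i$. Call a law *sharp* if it gives mass at least $0.9$ to $[-B/4,B/4]$. By Markov's inequality, on average at least half of all steps start from a sharp law and are not reorientations.

Let $g(\xi)=\min\{1,(2-2|\xi|)_+\}$ for real $\xi$. For a law $\mu$ and a point $y$ on the circle, write $\xi=(x-y)/B$ and set
$$v(y)=\int g(\xi)\,\mu(dx),\qquad u(y)=\int\xi\,g(\xi)\,\mu(dx).$$
Fix $w\ge B$. Choose a smooth cutoff $0\le\chi\le1$ that equals $1$ for $|y|\le w$, vanishes for $|y|>2w$, and has $|\chi''|\le C/w^2$. If $2w\ge\pi$, take $\chi\equiv1$. With $0/0=0$, define
$$J(\mu)=\frac1B\int\chi(y)\,\frac{u(y)^2}{v(y)}\,dy.$$
We have $|u|\le v\le1$. For any arc $I$, the integral $B^{-1}\int_Iv$ is at most twice the $\mu$-mass within distance $B$ of $I$. In particular $0\le J\le2$, so a reorientation raises $J$ by at most $2$.

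*Effect of a turn.* A turn of half-width $t$ replaces $u(y)$ and $v(y)$ by their means at $y+tU$. Completing the square gives
$$\frac{(\mathbb Eu)^2}{\mathbb Ev}=\mathbb E\frac{u^2}v-\Gamma(y),\qquad\Gamma(y)=\min_p\mathbb E\big[v\,(u/v-p)^2\big]\ge0,$$
with $u$ and $v$ evaluated at $y+tU$. The change in $J$ is therefore
$$
\frac1B\int[\mathbb E\chi(y+tU)-\chi(y)]\,\frac{u^2}{v}\,dy\ -\ \frac1B\int\chi\,\Gamma\,dy.\tag{C2}
$$
By (A1), the first term is at most $C(t_i/w)^2\,\mathbb P(|z_i|\le3w\mid\mathcal G_{i-1})$. By (A2), its time average is at most $Cf\sqrt s/w$.

Suppose that $\mu$ is sharp and $|y|\le B/4$. Then mass at least $0.9$ lies where $|\xi|\le1/2$, and there $g=1$. Both $g$ and $\xi g$ are 2-Lipschitz. Hence, for almost every such $y$,
$$v\ge0.9,\qquad B|v'|\le0.2,\qquad Bu'\le-0.7,$$
and so $(u/v)'\le-1/(2B)$.

Let $t'=\min(t,B/8)$. For $|y|\le B/8$, restricting the expectation in $\Gamma$ to $|tU|\le t'$ gives $\Gamma(y)\ge c\,(t'/t)(t'/B)^2$. The subtracted term in (C2) is thus at least
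$$c\min\{t^2/B^2,\ B/t\}\ge c\,\theta_*^2/B^2.$$
Here we used $\theta_*\le t\le\pi$ and $B^3\ge c\theta_*^2$, which follows from (C1). Since this applies to at least half the steps, the time average of the subtracted term is at least $c\theta_*^2/f$.

*Effect of a reading.* Let $\mu$ be the law just before a reading $Y$. Fix $y$ with $v(y)>0$, and define the probability measure $\nu(dx)=g(\xi)\mu(dx)/v(y)$. Let $u^+$ and $v^+$ be the values after the reading. By Bayes' rule, $u^+/v^+=\mathbb E_\nu[\xi\mid Y]$, and weighting the law of $Y$ by $v^+/v$ gives its law under $\nu$. Hence
$$\mathbb E\frac{(u^+)^2}{v^+}-\frac{u^2}v=vV,$$
where $V=\mathbb E_\nu T(Y)^2$ and $T(Y)=\mathbb E_\nu[\xi\mid Y]-\mathbb E_\nu\xi$.

We bound $V$ by the argument behind the Hellinger form of the Cramér–Rao inequality [14]. Draw $x$ and $x'$ independently from $\nu$, so that $|x-x'|\le2B$ and $|\xi-\xi'|\le2$. Since $V$ is the covariance of $\xi$ and $T(Y)$, the Cauchy–Schwarz inequality gives
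$$
\begin{aligned}
V&=\tfrac12\,\mathbb E\Big[(\xi-\xi')\int T\,d(k_x-k_{x'})\Big]\\
&\le\sqrt{q(2B)}\ \mathbb E\sqrt{2\int T^2\,d(k_x+k_{x'})}\ \le\ 2\sqrt{q(2B)\,V}.
\end{aligned}
$$
Thus $V\le4q(2B)$. Integrating over $y$, a reading raises $J$ by at most $8q(2B)\,\mathbb P(|x_i|\le3w\mid\mathcal G_{i-1})$ in conditional mean. By (A3), the time average of these increases is at most $Cq(2B)fws^{-3/2}$.

*The balance.* The increments of the bounded quantity $J(\mu_i)$ telescope. Combining the three effects, for every $w\ge B$,
$$
c\,\frac{\theta_*^2}{f}\le2f+C\,\frac{f\sqrt s}{w}+C\,q(2B)\,\frac{fw}{s^{3/2}},
$$
with constants independent of $c_0$. Take $w=K'f^2\sqrt s/\theta_*^2$. For a large absolute constant $K'$, (C1) ensures $w\ge B$, and the second term on the right is at most a quarter of the left side. For small $c_0$, so is the first. What remains is
$$f^4q(2B)\ge c\,s\,\theta_*^4=c\,A\,\theta_*^5.$$
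Finally, the triangle inequality for the Hellinger distance gives $q(2B)\le4K^2q(\sqrt f)$, which proves (8). ∎
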